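# The Measurement Cost of Stable Compressed Blind-Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sparse multichannel blind deconvolution (S-MBD), $N$ filters with $L$ nonzero taps each are recovered from their convolutions with one unknown source. Existing guarantees for compressed measurements leave a gap between order $L$ and order $L^2$ samples. We determine the worst-case number of linear measurements needed in the presence of noise. Let the source have length $M_s$ and a spectrum bounded above and below by constants. Let the filters have length $M_x$, and let the uncompressed problem for the first two channels have condition number at most $\kappa$. For noise below an inverse-polynomial level, the number of nonadaptive measurements needed for relative error $L^{-3/2}$ is
$$NL+\min\{\kappa^2L,\;L^2,\;M_x,\;M_s\},$$
up to factors polylogarithmic in the dimensions, $\kappa$, and the signal-to-noise ratio. The lower bound holds for every linear compression operator, designed or learned, and every decoder. Hence the quadratic cost is unavoidable once $\kappa\ge\sqrt L$ and both lengths are at least $L^2$. We also show that adaptive linear measurements reduce the count to $NL$, up to such factors. The decoders in our upper bounds are not claimed to be efficient.

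## I. Introduction

Radar, sonar, and ultrasound receivers record echoes of a pulse from a few targets. Each record is the convolution of the pulse with a sparse filter that describes the targets. When the pulse is unknown, estimating the filters is the S-MBD problem. Since the cost of a receiver grows with the number of samples it keeps, one would like to compress the records before solving it.

Xu et al. [1] identified coprime filters from uncompressed records through the cross-relation between two channels. Mulleti et al. [2] combined this relation with sparsity. They proved that $2L^2$ Fourier samples from each of two channels suffice for identifiability, and that $2L$ are necessary. Tolooshams et al. [3] asked whether more general compression filters can be used, and whether they can be learned from data. They stated spark conditions of orders $2L$ and $2L^2$, and trained the compression jointly with an unrolled decoder, with and without noise. The theory in both papers is noiseless.

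Stable blind deconvolution from nearly minimal numbers of samples is known when the signals are represented in generic or random dictionaries [4], [5]. Those results do not cover filters that are sparse in time and are driven by a source with no low-dimensional model.

Two questions remain. Is the $L^2$ term an artifact of the cross-relation argument? If it is not, can a better compression operator remove it? Counting unknowns suggests that order $L$ samples should be enough. We show that this count gives the wrong answer for worst-case stable recovery.

### A. Contributions

Our results hold under assumptions (A1)–(A3) of Section II.

- We prove a lower bound for all nonadaptive linear compression operators, including those that mix channels (Theorem 1). There is one data distribution on which every operator with too few rows fails to reach error $L^{-3/2}$, so training on that distribution cannot help. To our knowledge, this is the first lower bound for compressed S-MBD that is superlinear in $L$.
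- We match the bound up to polylogarithmic factors, simultaneously in $N$, $L$, $\kappa$, $M_x$, and $M_s$. Random Fourier samples attain it unless $M_s$ is the smallest of the four terms.
- We show that nearly $NL$ measurements suffice if each linear measurement may depend on the earlier ones (Theorem 2). Adaptivity can therefore save a factor of nearly $L$. In ordinary sparse recovery its saving is at most logarithmic [6].

The lower bound has two ingredients. First, we construct two sparse, well-conditioned filter pairs whose transfer-function ratios differ noticeably on only about a $1/L^2$ fraction of the spectrum. Second, we add polylogarithmically many random echoes, which prevent any fixed operator from inspecting many frequencies with one measurement.

### B. Notations and Organization

We identify a sequence $\mathbf x$ with $X(z)=\sum_kx[k]z^k$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of the coefficients, so $\|\cdot\|_2$ is also the normalized $L^2$ norm on the unit circle. For pairs $X=(X_1,X_2)$ and $U=(U_1,U_2)$, we write
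$$|X|^2=|X_1|^2+|X_2|^2,\qquad [X,U]=X_1U_2-X_2U_1 .$$
The *order* of a pair is the larger of its two degrees. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

Section II formulates the problem. Section III treats nonadaptive compression, and Section IV treats adaptive compression. Two lemmas are proved in the Appendix.

## II. Problem Formulation

Consider $N\ge2$ signals
$$\mathbf y_n=\mathbf s*\mathbf x_n\in\mathbb R^{M},\qquad M=M_s+M_x-1,$$
where $*$ is linear convolution. Let $\underline{\mathbf y}$ and $\underline{\mathbf x}$ stack all $N$ channels, and let $\mathbf y$ and $\mathbf x$ denote the first two. We observe
$$\bar{\mathbf z}=\mathbf\Phi(\underline{\mathbf y}+\mathbf v),\qquad \mathbf\Phi\in\mathbb R^{K\times NM},\quad \mathbf v\sim\mathcal N(0,\sigma^2\mathbf I),\tag{1}$$
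with $0<\sigma<1$. Here $K$ is the total number of measurements. Fourier sampling [2] and the long filters and filter banks of [3] are special cases. The operator may be random, provided it is independent of the signals and the noise. It is known to the decoder.

The *condition number* of a pair $\mathbf x$ is the least $\kappa$ such that
$$\operatorname{dist}(\mathbf u,\mathbb R\mathbf x)\le\kappa\,\big\|[X,U]/|X|\big\|_2\tag{2}$$
for every real pair $\mathbf u$ whose order is at most that of $\mathbf x$. This is a quantitative form of the coprimeness condition of [1]. An instance is *admissible* if it satisfies the following assumptions.

- (A1) **Sparse filters:** $\mathbf x_n\in\mathbb R^{M_x}$, $\|\mathbf x_n\|_0\le L$, and $\|\mathbf x_n\|_2\le10$ for all $n$. Also, $\|\mathbf x_1\|_2\ge1/2$.
- (A2) **Flat FIR source:** $\mathbf s\in\mathbb R^{M_s}$ and $1/2\le|S|\le2$ on the unit circle.
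- (A3) **Conditioning:** the pair $\mathbf x$ satisfies (2).

Throughout, $\kappa\ge4$ and $L_0\le L\le M_x$, where $L_0$ is an absolute constant. Because of the scaling ambiguity, we define $\operatorname{err}(\cdot,\cdot)$ as the sine of the angle between two vectors. It is a metric on lines.

Take two admissible instances, labelled so that $\hat{\mathbf x}$ has order at most that of $\mathbf x$. At each point of the unit circle,
$$|[X,\hat X]|/|X|=\operatorname{dist}(\hat X,\mathbb CX)\le2|Y-\hat Y|.\tag{3}$$
By (2), $\operatorname{err}(\mathbf x,\hat{\mathbf x})\le4\kappa\|\mathbf y-\hat{\mathbf y}\|_2$. Thus the uncompressed problem is stable, and we ask how much compression preserves stability.

## III. Theoretical Guarantees for Stable Compressed S-MBD

Let
$$\Gamma=\min\{\kappa^2L,\;L^2,\;M_x,\;M_s\},\qquad\Lambda=\log(\kappa NM/\sigma).$$

**Theorem 1 (Measurement Cost of Stable Recovery).** *Consider the measurements (1).*

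1. *(Necessary) Suppose that*
$$K\le c\left(NL+\frac{\Gamma}{\log^{50}(L/\sigma)}\right).$$
*There is a distribution on admissible instances under which, for every $\mathbf\Phi$ and every decoder, the probability that $\operatorname{err}(\underline{\mathbf x},\hat{\underline{\mathbf x}})\le L^{-3/2}$ is at most $0.6$.*

2. *(Sufficient) There are a random $\mathbf\Phi$ with $K\le C(NL+\Gamma)\Lambda^3$ and a decoder such that, for every admissible instance,*
$$\operatorname{err}(\underline{\mathbf x},\hat{\underline{\mathbf x}})\le(\kappa NM)^C\sigma$$
*with probability at least $0.9$. If $\Gamma<M_s$, all the measurements are Fourier samples.*

For $\sigma\le(\kappa NM)^{-C}$, the two parts determine the cost of error $L^{-3/2}$ up to a power of $\Lambda$. We prove necessity in Sections III-A to III-C and sufficiency in Section III-D.

For necessity it is enough, by averaging, to treat a fixed $\mathbf\Phi$. Only its row space matters, so we take its rows to be orthonormal.

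### A. Necessary Conditions: The Linear Term

Take $S=1$, $X_1=1+V_1$, $X_2=z^{L-1}$, and $X_n=V_n$ for $n\ge3$. Each $V_n$ uses the powers $1,\dots,L-1$. The vector $\mathbf p$ of all their coefficients is uniform on the sphere of radius $1/(2\sqrt L)$ in dimension $(N-1)(L-1)$. Then $|V_1|\le1/2$ on the closed unit disc.

To check (A3), let $\mathbf u$ be as in (2), and put
$$\lambda=\frac{U_1(0)}{X_1(0)},\qquad f_+=\frac{U_1}{X_1}-\lambda,\qquad f_-=\frac{U_2}{X_2}-\lambda .\tag{4}$$
The Fourier series of $f_+$ has only positive powers, and that of $f_-$ has only nonpositive powers. Moreover,
$$U-\lambda X=(X_1f_+,X_2f_-),\qquad f:=f_+-f_-=-\frac{[X,U]}{X_1X_2}.\tag{5}$$
Hence $\|\mathbf u-\lambda\mathbf x\|_2\le\frac32\|f\|_2\le\frac32\sqrt5\,\|[X,U]/|X|\|_2$, and the instance is admissible.

The measurements depend on $\mathbf p$ through a linear map of rank at most $K$. Negating the component of $\mathbf p$ in the kernel of this map preserves both the distribution of $\mathbf p$ and the measurements. If $K\le NL/400$, Markov's inequality shows that this component carries at least half of $\|\mathbf p\|_2^2$ with probability at least $0.98$. The two resulting filter vectors then have $\operatorname{err}\ge c/\sqrt L>2L^{-3/2}$. No estimate is accurate for both, so the success probability is at most $0.51$.

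### B. Necessary Conditions: Two Nearly Equivalent Instances

Let $m=\lceil C_0\log(L/\sigma)\rceil$, where $C_0$ is a large absolute constant. The constants $c,C$ in the rest of the necessity proof do not depend on $C_0$. By Section III-A, after decreasing the constant in the theorem, it remains to treat the case
$$\Gamma\ge Lm^9,\qquad K\le\Gamma/m^{50}.$$
We call a quantity *negligible* if it is at most $(L/\sigma)^C4^{-m}$. For large $C_0$, each negligible quantity below is less than $L^{-10}$.

Set
$$a=m\left\lfloor\frac{L}{m^8}\right\rfloor,\qquad D=m\left\lfloor\frac{\Gamma}{Lm^8}\right\rfloor,\qquad\epsilon=\frac1{4D},\qquad r=m^6,$$
$$J=m^4aD,\qquad J_0=J+aD,\qquad J_1=J+2000\,maD,\qquad T=16J.$$
Then
$$m^2\le a,D\le\frac L{m^7},\qquad D\le\frac{\kappa^2}{m^7},\qquad\frac{\Gamma}{4m^{14}}\le aD\le\frac{\Gamma}{m^{14}}.\tag{6}$$
We also have $J_1\le2J$, $17J\le\Gamma$, $K\le T$, and $\log(2T)\le m$.

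*Narrowband kernels.* For $\ell\in\{a,D\}$, consider the following power of the Fejér kernel:
$$P_\ell(e^{\mathrm i\theta})=\left(\frac{\sin(\ell\theta/(2m))}{(\ell/m)\sin(\theta/2)}\right)^{2m}=\sum_{|k|<\ell}p_{\ell,k}e^{\mathrm ik\theta}.$$
Its coefficients lie in $[0,m/\ell]$ and sum to one. It is at least $1/2$ for $|\theta|\le1/\ell$, and at most $4^{-m}$ for $2\pi m/\ell\le|\theta|\le\pi$. Define
$$P_{\ell,\phi}(z)=\tfrac12\big(P_\ell(e^{\mathrm i\phi}z)+P_\ell(e^{-\mathrm i\phi}z)\big).$$

*Filters.* Draw $\phi$ and $\psi$ uniformly from $[\pi/3,2\pi/3]$. All random choices in the construction are independent. Put
$$\begin{aligned}
\Theta(\zeta)&=p_{D,0}+2\sum_{k\ge1}p_{D,k}\cos(k\phi)\,\zeta^k,\\
A(\zeta)&=1-2\zeta\cos\phi+\zeta^2+\epsilon(1-\zeta^2)\Theta(\zeta),\\
Q(z)&=\tfrac{\epsilon}{10}\,z^aP_{a,\psi}(z).
\end{aligned}$$
For $b\in\{0,1\}$, let
$$A_b(z)=A(z^a)+bQ(z),\qquad B_b(z)=z^{2a}A(z^{-a})+bQ(z).$$
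Since $\Theta(\zeta)+\Theta(1/\zeta)=2P_{D,\phi}(\zeta)$, we have
$$A_0-B_0=2\epsilon(1-z^{2a})P_{D,\phi}(z^a),\qquad\frac{B_1}{A_1}-\frac{B_0}{A_0}=\frac{Q\,(A_0-B_0)}{A_0A_1}.\tag{7}$$
This identity is the origin of the quadratic cost. The polynomials have $O(a+D)$ terms, whereas the last numerator is concentrated on about a $1/(aD)$ fraction of the circle.

For $\xi=(n,j)$, let $\boldsymbol\delta_\xi$ be the pair that equals $z^j$ in channel $n$ and zero in the other channel. Draw $\xi_1,\dots,\xi_r$ uniformly from $\{1,2\}\times\{0,\dots,J-1\}$, and draw uniform signs $\chi_1,\dots,\chi_r$. The random echoes are
$$R=(R_1,R_2)=\frac1{2r}\sum_{q=1}^r\chi_q\boldsymbol\delta_{\xi_q}.$$
The filters are
$$X_1^{(b)}=A_b(1+R_1),\qquad X_2^{(b)}=z^{J_0}B_b+R_2A_b,\qquad X_n^{(b)}=0\quad(n\ge3).$$

*Sources.* Let $W_b$ be the Taylor polynomial of $1/A_b$ of degree $1000\,maD$. Let $g(t)=\sin^{2m}(\pi t/T)$ and $\eta=\epsilon/(m\sqrt T)$, and draw $\mathbf w\sim\mathcal N(0,\mathbf I_T)$. The sources are
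$$S^{(b)}=W_bS_*,\qquad S_*(z)=z^{T/2}A_0(z)+\eta\sum_{t=0}^{T-1}g(t)w_tz^t .$$

**Lemma 1.** *The following statements hold for all $\phi,\psi,R$.*

1. *On the unit circle, $|A_0|\ge0.4\epsilon$ and $|Q|\le|A_0|/4$. Also, $\|W_b-1/A_b\|_1$ is negligible and $\|B_0W_0\|_1\le Cm$.*
2. *Both sets of filters satisfy (A1) and (A3), and $\operatorname{err}(\underline{\mathbf x}^{(0)},\underline{\mathbf x}^{(1)})>2L^{-3/2}$.*
3. *With probability at least $0.99$ over $\mathbf w$, both sources satisfy (A2).*

The proof is in Appendix A. We now draw $b$ uniformly and show that the measurements reveal almost nothing about it, even to a decoder that is given $\phi,\psi,R$.

### C. Necessary Conditions: No Operator Separates the Instances

*Reduction to two Gaussian laws.* Define the pairs
$$\mathbf h^{(b)}=(1,\;z^{J_0}B_bW_b)+R,$$
which have order at most $J_1$. The noiseless outputs are
$$S_*\mathbf h^{(b)}+S_*(A_bW_b-1)(1+R_1,R_2).$$
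The second term has negligible expected norm. In the first term, we replace linear convolution by circular convolution $\circledast$ modulo $T$, followed by zero padding. Only samples of $S_*$ with $t\ge T-2J$ wrap around, and for these $g(t)\le4^{-m}$. This change is therefore negligible too.

Adding a vector $\mathbf e$ to the signal changes the law of (1) by at most $\|\mathbf e\|_2/\sigma$ in total variation. We may thus work with the circular outputs at negligible cost.

For $k\in\mathbb Z_T$, let $\mathbf g_k[t]=T^{-1/2}g(t)e^{2\pi\mathrm ikt/T}$. For a pair $\mathbf h$, put
$$\mathbf f_k(\mathbf h)=\mathbf\Phi(\mathbf h_1\circledast\mathbf g_k,\;\mathbf h_2\circledast\mathbf g_k,\;0,\dots,0),$$
and let $\mathbf F(\mathbf h)\in\mathbb C^{K\times T}$ have these columns. We have $\sum_k\mathbf g_k\mathbf g_k^*=\operatorname{diag}(g^2)$. Hence, given $\phi,\psi,R,b$, the measurements are Gaussian with covariance $\eta^2\mathbf G_b$, where
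$$\mathbf G_b=\mathbf F(\mathbf h^{(b)})\mathbf F(\mathbf h^{(b)})^*+\tau\mathbf I,\qquad\tau=\sigma^2/\eta^2.$$

*Frequencies that the operator can inspect.* Let $\mathbb E_\xi$ denote the average over $\{1,2\}\times\{0,\dots,J-1\}$. Set
$$\mathbf\Sigma_k=\mathbb E_\xi\,\mathbf f_k(\boldsymbol\delta_\xi)\mathbf f_k(\boldsymbol\delta_\xi)^*,\qquad\alpha=m^{-31}.$$
The next lemma is a block version of the reweighting lemma of Cohen et al. [7].

**Lemma 2.** *There are weights $\rho_k\in(0,1]$, at most $K/\alpha$ of which differ from one, such that $\mathbf\Sigma=\tau\mathbf I+\sum_k\rho_k\mathbf\Sigma_k$ satisfies $\rho_k\operatorname{tr}(\mathbf\Sigma^{-1}\mathbf\Sigma_k)\le\alpha$ for all $k$.*

*Proof.* The function $\log\det\mathbf\Sigma-\alpha\sum_k\log\rho_k$ tends to infinity as any weight tends to zero. It therefore has a minimum on $(0,1]^T$. The first-order conditions give the stated inequality, with equality whenever $\rho_k<1$. The left sides sum to at most $K$. ∎

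These weights do not depend on $\phi,\psi,R$. We next show that the random echoes make the actual covariance dominate a multiple of $\mathbf\Sigma$.

**Lemma 3.** *For each $\phi$, we have $\mathbf G_0\succeq\mathbf\Sigma/(8r)$ with probability at least $0.99$ over $R$.*

*Proof. Step 1: no single delay dominates.* Videnskii's inequality [8] concerns a trigonometric polynomial $p$ of degree at most $m$. If $0<\omega<\pi$ and $2m>(3\tan^2(\omega/2)+1)^{1/2}$, it states that
$$\max_{[-\omega,\omega]}|p'|\le2m^2\cot(\omega/2)\max_{[-\omega,\omega]}|p|.$$
Let $p(j)$ have degree at most $m$ in the variable $2\pi j/T$, and apply the inequality on $[0,J_1]$. It follows that $|p|$ is at least half of its maximum over $[0,J_1]$ on a subinterval of length $cJ/m^2$. Since $J_1-J\le CJ/m^3$, this subinterval contains at least $cJ/m^2$ integers from $[0,J)$.

Let $\mathcal V$ be the space of functions $p(n,j)$ that are such polynomials in $j$ for each $n\in\{1,2\}$. With $\beta=Cm^2$, we have shown that
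$$|p(n,j)|^2\le\beta\,\mathbb E_\xi|p(\xi)|^2\qquad(p\in\mathcal V,\ 0\le j\le J_1).\tag{8}$$
The entries of $e^{2\pi\mathrm ikj/T}\mathbf f_k(\boldsymbol\delta_{(n,j)})$ belong to $\mathcal V$, because $g$ has degree $m$. Therefore
$$\mathbf f_k(\boldsymbol\delta_{(n,j)})\mathbf f_k(\boldsymbol\delta_{(n,j)})^*\preceq\beta\mathbf\Sigma_k\qquad(0\le j\le J_1).\tag{9}$$

*Step 2: second moments.* Put $\tilde{\mathbf F}(\mathbf h)=\mathbf\Sigma^{-1/2}\mathbf F(\mathbf h)\operatorname{diag}(\sqrt{\rho_k})$ and $\tilde{\mathbf F}_\xi=\tilde{\mathbf F}(\boldsymbol\delta_\xi)$. Then
$$\mathbb E_\xi\tilde{\mathbf F}_\xi\tilde{\mathbf F}_\xi^*=\mathbf I-\tau\mathbf\Sigma^{-1}.$$
For delays up to $J_1$, (9) and Lemma 2 show that $\|\tilde{\mathbf F}_\xi\|\le\sqrt\beta$ and that each column of $\tilde{\mathbf F}_\xi$ has norm at most $\sqrt{\alpha\beta}$.

Let $\{e_l\}$ be a basis of $\mathcal V$ that is orthonormal with respect to $\mathbb E_\xi$. By (8), $\sum_l|e_l(\xi)|^2\le\beta$. Expand
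$$\tilde{\mathbf F}_{(n,j)}=\sum_le_l(n,j)\,\mathbf V_l\mathbf\Pi_j,\qquad\mathbf\Pi_j=\operatorname{diag}_k(e^{-2\pi\mathrm ikj/T}).$$
By orthonormality, $\sum_l\mathbf V_l\mathbf V_l^*\preceq\mathbf I$, and the diagonal entries of $\sum_l\mathbf V_l^*\mathbf V_l$ are at most $\alpha$.

For $\mathbf B\succeq0$, the average of $\mathbf\Pi_j\mathbf B\mathbf\Pi_j^*$ over $j\in\mathbb Z_T$ is the diagonal part of $\mathbf B$. The average over $0\le j<J$ is therefore at most $16$ times that diagonal part. The same holds for $\mathbf\Pi_j^*\mathbf B\mathbf\Pi_j$. Let $\mathbf Y\in\mathbb C^{K\times T}$ be any fixed matrix with column norms at most $\gamma$. The Cauchy–Schwarz inequality in $l$ now gives
$$\mathbb E_\xi\tilde{\mathbf F}_\xi\mathbf Y^*\mathbf Y\tilde{\mathbf F}_\xi^*\preceq16\beta\gamma^2\mathbf I,\qquad\mathbb E_\xi\tilde{\mathbf F}_\xi^*\tilde{\mathbf F}_\xi\preceq16\alpha\beta\,\mathbf I.\tag{10}$$

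*Step 3: concentration.* We use the matrix Bernstein inequality [9, Thm. 6.1.1]. For independent centered $d_1\times d_2$ matrices $\mathbf S_q$ with norms at most $B$,
$$\mathbb E\Big\|\sum_q\mathbf S_q\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13B\log(d_1+d_2),$$
where $v=\max\{\|\sum_q\mathbb E\,\mathbf S_q\mathbf S_q^*\|,\|\sum_q\mathbb E\,\mathbf S_q^*\mathbf S_q\|\}$.

For $I\subseteq\{1,\dots,r\}$, let $\mathbf Z_I=r^{-1/2}\sum_{q\in I}\chi_q\tilde{\mathbf F}_{\xi_q}$, and write $\mathbf Z$ for the full sum. Using (10) and $\beta/r\le Cm^{-4}$, we obtain
$$\mathbb E\|\mathbf Z_I\|\le C\sqrt m,\qquad\mathbb E\|\mathbf Z_I\mathbf Y^*\|\le C\big(m^{3/2}\gamma+\|\mathbf Y\|/m\big),\tag{11}$$
$$\mathbb E\Big\|\frac1r\sum_q\tilde{\mathbf F}_{\xi_q}\tilde{\mathbf F}_{\xi_q}^*-(\mathbf I-\tau\mathbf\Sigma^{-1})\Big\|\le\frac Cm .$$
The terms of $\mathbf Z\mathbf Z^*$ with distinct indices sum to $4\,\mathbb E_I\mathbf Z_I\mathbf Z_{I^c}^*$, where $I$ is a uniformly random subset. Condition on $\mathbf Y=\mathbf Z_{I^c}$, whose columns have norm at most $\sqrt{r\alpha\beta}$, and use both parts of (11). This gives
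$$\mathbb E\|\mathbf Z\mathbf Z^*-(\mathbf I-\tau\mathbf\Sigma^{-1})\|\le C/\sqrt m.\tag{12}$$

*Step 4: the nonrandom part cannot cancel the echoes.* We have $2\sqrt r\,\tilde{\mathbf F}(\mathbf h^{(0)})=\mathbf H+\mathbf Z$, where $\mathbf H=2\sqrt r\,\tilde{\mathbf F}(1,z^{J_0}B_0W_0)$. By Lemma 1, the columns of $\mathbf H$ have norm at most $Cm\sqrt{r\alpha\beta}\le Cm^5\sqrt\alpha$.

The same bound holds for the columns of $\mathbf Y=(\mathbf H\mathbf H^*+\mathbf I)^{-1/2}\mathbf H$, and $\|\mathbf Y\|\le1$. Hence (11) gives $\mathbb E\|\mathbf Z\mathbf Y^*\|\le C/m$. By Markov's inequality, with probability at least $0.99$, we have $\|\mathbf Z\mathbf Y^*\|\le1/8$ and the norm in (12) is at most $1/4$.

On this event, take a unit vector $\mathbf p$ and put $t=\|\mathbf H^*\mathbf p\|_2^2$. Then $|\mathbf p^*\mathbf Z\mathbf H^*\mathbf p|\le\sqrt{1+t}/8$, so
$$\|(\mathbf H+\mathbf Z)^*\mathbf p\|_2^2\ge t-\tfrac14\sqrt{1+t}+\|\mathbf Z^*\mathbf p\|_2^2\ge\tfrac12-\tau\,\mathbf p^*\mathbf\Sigma^{-1}\mathbf p .$$
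Conjugating by $\mathbf\Sigma^{1/2}$ and using $\rho_k\le1$ gives $4r\mathbf G_0\succeq\mathbf\Sigma/2$. ∎

*The operator misses the difference.* Write $\mathbf h^{(1)}-\mathbf h^{(0)}=(0,\Delta)$, and put $\Delta'=A_0\Delta/\epsilon$. Both polynomials have degree at most $J_1$. By (7) and Lemma 1, both are bounded on the unit circle by
$$C\,P_{a,\psi}(z)\,P_{D,\phi}(z^a)$$
plus a negligible term. They are therefore negligible outside the symmetric set
$$\Omega=\{\theta:\ \operatorname{dist}(\theta,\pm\psi)\le2\pi m/a,\ \ \operatorname{dist}(a\theta,\pm\phi)\le2\pi m/D\},$$
where distances are taken modulo $2\pi$. This set is covered by $Cm$ arcs of length $Cm/(aD)$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\|\Delta\|_1,\ \|\Delta'\|_1\le C\sqrt{Jm^2/(aD)}=Cm^3.\tag{13}$$

Call $k$ *active* if $2\pi(k+l)/T\in\Omega$ for some integer $l$ with $|l|\le m$. There are at most $Cm^7$ active indices. A fixed $k$ is active with probability at most $Cm^3/(aD)$ over $\phi,\psi$. By Lemma 2 and (6), the probability that some active $k$ has $\rho_k<1$ is at most
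$$\frac K\alpha\cdot\frac{Cm^3}{aD}\le\frac C{m^2}.$$
Thus, with probability at least $0.98$, all active weights equal one and the conclusion of Lemma 3 holds. Fix such $\phi,\psi,R$.

For active $k$, (9) and (13) give
$$\|\mathbf G_0^{-1/2}\mathbf f_k(0,\Delta)\|_2\le\|\Delta\|_1\sqrt{8r\beta\alpha}\le Cm^7\sqrt\alpha .$$
For other $k$ this norm is negligible, because $\mathbf g_k$ contains only the frequencies $k+l$ with $|l|\le m$, and $\mathbf G_0\succeq\tau\mathbf I$. Consequently,
$$\sum_k\|\mathbf G_0^{-1/2}\mathbf f_k(0,\Delta)\|_2\le Cm^{14}\sqrt\alpha=Cm^{-3/2},\tag{14}$$
and the same bound holds for $\Delta'$.

Since $\|\mathbf G_0^{-1/2}\mathbf F(\mathbf h^{(0)})\|\le1$, (14) shows that
$$\mathbf\Xi=\mathbf G_0^{-1/2}\mathbf G_1\mathbf G_0^{-1/2}-\mathbf I$$
has Frobenius norm at most $Cm^{-3/2}$. The impulse $z^{T/2}$ equals $T^{-1/2}\sum_k(-1)^k\mathbf g_k$. Hence the two Gaussian means differ by
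$$\boldsymbol\mu=\epsilon T^{-1/2}\sum_k(-1)^k\mathbf f_k(0,\Delta'),$$
and (14) gives $\|\eta^{-1}\mathbf G_0^{-1/2}\boldsymbol\mu\|_2\le C/\sqrt m$. The Kullback–Leibler divergence of the law for $b=1$ from the law for $b=0$ is therefore at most
$$\tfrac12\|\eta^{-1}\mathbf G_0^{-1/2}\boldsymbol\mu\|_2^2+\tfrac12\|\mathbf\Xi\|_F^2\le C/m .$$
By Pinsker's inequality, the laws of the actual measurements are within $0.02$ in total variation.

By Lemma 1, an estimate with error at most $L^{-3/2}$ determines $b$. Its probability is therefore at most $0.02+(1+0.02)/2=0.53$. Finally, we condition the distribution on the event in part 3 of Lemma 1. The result is supported on admissible instances and does not depend on $\mathbf\Phi$. Under it, the success probability is at most $0.53/0.99<0.6$. This proves part 1. ∎

### D. Sufficient Conditions

From now on, $\mathsf p$ denotes a factor $(\kappa NM)^C$ whose exponent may change between occurrences. We may assume that $\mathsf p\sigma$ is small, since otherwise the claim is trivial. With probability at least $0.99$, we have $\|\mathbf v\|_2\le\nu:=10\sigma\sqrt{NM}$.

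**Lemma 4.** *An admissible pair satisfies $|X|\ge1/\mathsf p$ on the unit circle. Hence $\operatorname{dist}(\mathbf u,\mathbb R\mathbf x)\le\mathsf p\,\|[X,U]\|_2$ for all $\mathbf u$ as in (2).*

The proof is in Appendix B. We also use the following consequence of a theorem of Brugiapaglia et al. [10, Thm. 1.1]. Let $\boldsymbol\varphi\in\mathbb C^d$ be a random vector with entries of modulus at most one, and let $s\ge1$. Take at least $Cs\log(ed)\log^2(2s)$ independent copies $\boldsymbol\varphi_k$. With probability at least $0.99$, all vectors $\mathbf e$ satisfy
$$\|\mathbf e\|_1^2\le s\,\mathbb E|\langle\mathbf e,\boldsymbol\varphi\rangle|^2\quad\Longrightarrow\quad\max_k|\langle\mathbf e,\boldsymbol\varphi_k\rangle|^2\ge\tfrac12\mathbb E|\langle\mathbf e,\boldsymbol\varphi\rangle|^2.\tag{15}$$

*The first two channels.* The decoder considers the admissible two-channel instances that explain the measurements of these channels with noise of norm at most $\nu$. It returns one whose pair $\hat{\mathbf x}$ has the least order. The true instance is feasible, so (2) applies to $\hat{\mathbf x}$. We claim that $\operatorname{dist}(\hat{\mathbf x},\mathbb R\mathbf x)\le\mathsf p\sigma$.

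If $\Gamma<M_s$, we sample both channels at $C\Gamma\Lambda^3$ independent uniform frequencies. By (3), $|[X,\hat X]|/|X|\le\mathsf p\sigma$ at each of them. There are two cases.

- If $\Gamma=\kappa^2L$, let $\mathbf e$ be the component of $\hat{\mathbf x}$ orthogonal to $\mathbf x$. It has at most $4L$ nonzero entries, so (2) gives $\|\mathbf e\|_1^2\le4L\kappa^2\|[X,E]/|X|\|_2^2$. The functional $\mathbf e\mapsto[X,E](z)/|X(z)|$ has coefficients of modulus at most one, and $[X,E]=[X,\hat X]$. The claim follows from (15) and (2).
- If $\Gamma=\min\{L^2,M_x\}$, then $[X,\hat X]$ has at most $2\Gamma$ nonzero coefficients, as observed in [2]. Applying (15) to these coefficients gives $\|[X,\hat X]\|_2\le\mathsf p\sigma$. The claim follows from Lemma 4.

If $\Gamma=M_s$, we apply $C(M_s+L)\Lambda$ standard Gaussian rows to the two channels. When this number exceeds $2M$, we keep both records instead, and (3) and (2) give the claim directly.

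Otherwise, take a $\sigma$-net of the admissible output pairs, of size $\exp(C'(M_s+L)\Lambda)$ with $C'$ absolute. For a net point $\mathbf y'$, each row $\boldsymbol\varphi$ satisfies $|\langle\boldsymbol\varphi,\mathbf y-\mathbf y'\rangle|\ge\|\mathbf y-\mathbf y'\|_2/2$ with probability at least $1/2$. With probability at least $0.98$, every net point has such a row and all rows have norm at most $20M$. Using the net point nearest to $\hat{\mathbf y}$ gives $\|\mathbf y-\hat{\mathbf y}\|_2\le\mathsf p\sigma$. The claim again follows from (3) and (2).

*The remaining channels.* We now have $\|\hat{\mathbf x}-\lambda\mathbf x\|_2\le\mathsf p\sigma$ for some $\lambda$ with $|\lambda|\asymp1$. We sample all channels at $CL\Lambda^3$ further uniform frequencies. At each one, let $Z_n$ be the noisy sample of channel $n$, and set
$$\hat S=\langle(Z_1,Z_2),\hat X\rangle/|\hat X|^2 .$$
By Lemma 4, $|\hat S-S/\lambda|\le\mathsf p\sigma$, and hence $|Z_n/\hat S-\lambda X_n|\le\mathsf p\sigma$.

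For $n\ge3$, let $\hat{\mathbf x}_n$ be an $L$-sparse filter that minimizes the largest deviation from the values $Z_n/\hat S$. Then (15) with $s=2L$ gives $\|\hat{\mathbf x}_n-\lambda\mathbf x_n\|_2\le\mathsf p\sigma$ for all $n$ at once. The failure probabilities sum to less than $0.1$, which proves part 2. ∎

### E. Comparison With Earlier Conditions

Take $N=2$, $\kappa=\sqrt L$, and $M_x=M_s=L^3$. The full records determine the filters with Lipschitz constant $4\sqrt L$. If the source were known, (15) shows that $O(L\log^3L)$ Fourier samples would give stable recovery. With an unknown source, fix any $\delta>0$ and let $L$ be large. Then no operator with $L^{2-\delta}$ rows reliably reaches error $L^{-3/2}$, even when $\sigma=\exp(-L^{\delta/51})$.

The sufficient count $2L^2$ of [2] thus has the correct exponent for worst-case stable recovery. Fourier samples can be acquired by a sum-of-sincs filter followed by subsampling, as in [2, Sec. III]. When $\Gamma<M_s$, a learned operator can therefore improve on a random filter of this kind by at most a polylogarithmic factor in the worst case. This does not exclude gains on particular data sets, such as those reported in [3].

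## IV. Adaptive Compression for Multichannel Blind Deconvolution

The lower bound uses the fact that $\mathbf\Phi$ is fixed before the echoes are drawn. Suppose instead that each row is applied to the noisy record after the earlier results have been seen.

**Theorem 2 (Adaptive Measurements).** *There is a randomized adaptive scheme with $K\le CNL\Lambda^3$ linear measurements such that, for every admissible instance,*
$$\operatorname{err}(\underline{\mathbf x},\hat{\underline{\mathbf x}})\le(\kappa NM)^C\Lambda\sigma$$
*with probability at least $0.9$.*

*Proof.* We combine the halving algorithm of online learning [11] with a bisection search over frequencies (compare [12]). As before, we may assume that $\mathsf p\Lambda\sigma$ is small and that $\|\mathbf v\|_2\le\nu$.

Let $z_k$ range over the $2M$-th roots of unity, and let $Z_k\in\mathbb C^2$ be the transform of the first two noisy records at $z_k$. Write $\vartheta(p,q)=|[p,q]|/(|p||q|)$, which is a metric on complex lines.

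Let $\mathcal U$ be a $\sigma$-net of the admissible pairs. We take its members to be admissible and its size to be at most $\exp(CL\Lambda)$. Let $\mathbf u^*$ be the member nearest to $\mathbf x$. By Lemma 4, $1/\mathsf p\le|Z_k|\le\mathsf p$, and there is a known $\delta=\mathsf p\sigma$ such that
$$\vartheta(Z_k,X(z_k))\le\delta,\qquad\vartheta(Z_k,U^*(z_k))\le\delta\qquad\text{for all }k .$$
Each round has three steps.

1. For every $k$, choose a unit vector $o_k\in\mathbb C^2$ that maximizes the number of $\mathbf u\in\mathcal U$ with $\vartheta(o_k,U(z_k))\le\delta$. Put $e_k=[Z_k,o_k]$.
2. Draw independent $\gamma_k$ uniformly from $[-1,1]$. Any partial sum of the $\gamma_ke_k$ costs two real linear measurements. Bisect the index set repeatedly, keeping the half whose sum has the larger modulus. After $O(\log M)$ measurements, this gives an index $l$ with $|e_l|\ge|\sum_k\gamma_ke_k|/(4M)$.
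3. Measure $Z_l$. If $\vartheta(Z_l,o_l)\le2\delta$, stop. Otherwise, delete every $\mathbf u$ with $\vartheta(Z_l,U(z_l))>\delta$ from $\mathcal U$.

After a deletion, the survivors are disjoint from the pairs counted for $o_l$. By the choice of $o_l$, they are also no more numerous. Hence $|\mathcal U|$ is at least halved. Since $\mathbf u^*$ is never deleted, the scheme stops within $n_0=CL\Lambda$ rounds, and we cap it at that number.

In each round, $|\sum_k\gamma_ke_k|<t\max_k|e_k|$ has probability at most $t$. Take $t=1/(100n_0)$. With probability at least $0.99$, the last round then has $\max_k|e_k|\le400Mn_0|e_l|\le\mathsf p\Lambda\sigma$. It follows that $\vartheta(o_k,X(z_k))\le\mathsf p\Lambda\sigma$ for every $k$.

Return an admissible pair $\hat{\mathbf x}$ of least order that satisfies this same bound. Then $|[X,\hat X]|\le\mathsf p\Lambda\sigma$ at all the $z_k$. This polynomial has degree less than $2M$, so Parseval's identity and Lemma 4 give $\operatorname{dist}(\hat{\mathbf x},\mathbb R\mathbf x)\le\mathsf p\Lambda\sigma$. We have used $O(L\Lambda^2)$ measurements. The other channels are recovered as in Section III-D. ∎

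## V. Conclusion

Under (A1)–(A3), worst-case stable S-MBD requires $NL+\min\{\kappa^2L,L^2,M_x,M_s\}$ nonadaptive linear measurements, up to polylogarithmic factors. The second term is the cost of not knowing the source. It persists for every fixed operator and every polynomial signal-to-noise ratio, but adaptive measurements remove it.

The results are asymptotic, and we have not optimized the exponent $50$. The lower bound concerns error $L^{-3/2}$ and uses taps of widely different sizes. We do not determine the cost of constant accuracy, or the cost for taps of comparable magnitude. We also leave open whether efficient decoders attain the two upper bounds.

## Appendix

### A. Proof of Lemma 1

*Part 1.* On the unit circle, $|\Theta|\le1$ and $\operatorname{Re}\Theta=P_{D,\phi}\ge0$. Hence $\operatorname{Re}\Theta\ge0$ in the disc. It follows that
$$\frac{A(\zeta)}{1-\zeta^2}=\frac{1-\cos\phi}2\,\frac{1+\zeta}{1-\zeta}+\frac{1+\cos\phi}2\,\frac{1-\zeta}{1+\zeta}+\epsilon\,\Theta(\zeta)$$
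has positive real part in the open disc, so $A$ has no zeros there.

Since $A$ is real, it suffices to bound it for $\theta\in[0,\pi]$, where
$$|A(e^{\mathrm i\theta})|=2\,\big|\cos\theta-\cos\phi-\mathrm i\epsilon\sin\theta\;\Theta(e^{\mathrm i\theta})\big|.$$
If $|\cos\theta-\cos\phi|\ge2\epsilon$, this is at least $|\cos\theta-\cos\phi|$. Otherwise $\sin\theta\ge0.8$ and $|\theta-\phi|\le1/D$, so $\operatorname{Re}\Theta\ge1/4$. The imaginary part then gives $|A|\ge0.4\epsilon$. In both cases,
$$|A(e^{\mathrm i\theta})|\ge0.4\epsilon,\qquad|A(e^{\mathrm i\theta})|\asymp|\theta-\phi|+\epsilon.\tag{16}$$

Now $|Q|\le\epsilon/10\le|A_0|/4$ on the circle. By Rouché's theorem and the minimum modulus principle, $|A_b|\ge0.3\epsilon$ on the closed disc. Summing over coefficients gives $|A_b'|\le10a$ for $|z|\le1+1/(400aD)$, so $|A_b|\ge0.2\epsilon$ on this larger disc. Cauchy's estimates then give
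$$\|W_b-1/A_b\|_1\le CaD^2\,4^{-m},$$
which is negligible.

Finally, write $B_0W_0=A_0W_0-(A_0-B_0)W_0$. The first term has $\ell_1$ norm at most $2$. The second is a Laurent polynomial in $z^a$ with at most $CmD$ terms. By (7), $\|A_0-B_0\|_2\le4\epsilon\sqrt{m/D}$, and $|W_0|\le3/\epsilon$ on the circle. The second term therefore has $\ell_1$ norm at most $C\sqrt{mD}\sqrt{m/D}=Cm$.

*Part 2.* Each filter has at most $(r+1)(D+2+2a)\le L$ taps and degree at most $d=J_0+2a<M_x$. Its modulus on the circle is less than $10$, and $|X_1^{(b)}(0)|\ge1/2$. This proves (A1).

Fix $b$ and omit the superscript. The polynomial $X_1$ has no zeros in the closed disc. The polynomial $z^{J_0}B_0=z^dA_0(1/z)$ has degree $d$, with all its zeros in the open disc. The difference $X_2-z^{J_0}B_0$ has degree less than $d$, and on the circle its modulus is at most
$$|Q|+|A_b|/2\le\tfrac78|A_0|=\tfrac78|B_0|.$$
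By Rouché's theorem, $X_2$ has degree $d$ and all its zeros lie in the open disc. Hence (4) and (5) apply, with $f_+$ and $f_-$ again containing only positive and only nonpositive powers, respectively.

Let $\Psi(z)=1-2(1-\epsilon)\cos\phi\;z^a+(1-\epsilon)^2z^{2a}$. Factoring $\Psi$ and using (16) gives $|\Psi|\asymp|A_0|\asymp|X_1|\asymp|X_2|$ on the circle. By (5), the condition number is at most $C\sqrt D$ provided that
$$\|\Psi f_+\|_2^2+\|\Psi f_-\|_2^2\le CD\,\|\Psi f\|_2^2.\tag{17}$$

To prove (17), note that
$$\frac1\Psi=\sum_{j\ge0}(1-\epsilon)^j\,\frac{\sin((j+1)\phi)}{\sin\phi}\,z^{aj}$$
has squared norm at most $CD$. Apply the Cauchy–Schwarz inequality to $f=\Psi^{-1}\cdot\Psi f$ within each residue class modulo $a$. This gives
$$\sum_{k=1}^{2a}|f[k]|^2\le CD\,\|\Psi f\|_2^2 .$$
The coefficients of $\Psi f_+$ vanish for $k\le0$ and agree with those of $\Psi f$ for $k>2a$. The remaining ones have squared sum at most $C\sum_{k=1}^{2a}|f[k]|^2$. This bounds $\Psi f_+$, and $f_-=f_+-f$ gives (17). By (6), $C\sqrt D\le\kappa$, which proves (A3).

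For the separation, every real $\lambda$ satisfies
$$\|\mathbf x_1^{(1)}-\lambda\mathbf x_1^{(0)}\|_2\ge\tfrac12\|(1-\lambda)A_0+Q\|_2 .$$
The polynomial $A_0$ contains only powers divisible by $a$. The only such power in $Q$ is $z^a$, with coefficient at most $\epsilon m/(10a)\le\epsilon/40$. Since $|Q(e^{\mathrm i\psi})|\ge\epsilon/20$, the other coefficients of $Q$ have $\ell_2$ norm at least $\epsilon/(40\sqrt{2a})$. By (6),
$$\operatorname{err}(\underline{\mathbf x}^{(0)},\underline{\mathbf x}^{(1)})\ge\frac c{D\sqrt a}\ge c\,m^{10}L^{-3/2}>2L^{-3/2}.$$

*Part 3.* The sources have length at most $17J\le M_s$. The Salem–Zygmund bound for Gaussian polynomials [13, Ch. 6] gives
$$\max_{|z|=1}\Big|\sum_tg(t)w_tz^t\Big|\le C\sqrt{T\log T}$$
with probability at least $0.99$. On this event, $S^{(b)}$ differs from $z^{T/2}A_0/A_b$ by at most $C/\sqrt m$ on the circle. Since $4/5\le|A_0/A_b|\le4/3$, (A2) follows. ∎

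### B. Proof of Lemma 4

Normalize $\|\mathbf x\|_2=1$, and suppose that $\mu=|X(z_0)|\le1/2$ with $|z_0|=1$. Because $\mathbf x$ is real, (2) extends to complex pairs and complex scalars, by applying it to real and imaginary parts.

Take $U=(X-X(z_0))/(z-z_0)$, so that $\|\mathbf u\|_2\ge1/4$. On the circle,
$$\frac{|[X,U]|}{|X|}\le\min\Big\{\sqrt M\,\|\mathbf u\|_2,\ \frac{\mu}{|z-z_0|}\Big\}.$$
The right side has squared $L^2$ norm at most $C\mu\sqrt M\|\mathbf u\|_2$. Let $\lambda\mathbf x$ be the orthogonal projection of $\mathbf u$ onto $\mathbb C\mathbf x$, so that $|\lambda|\le\|\mathbf u\|_2$. By (2), the pair
$$\big(1-\lambda(z-z_0)\big)U=(U-\lambda X)+\lambda X(z_0)$$
has norm at most $(C\kappa M^{1/4}\sqrt\mu+\mu)\|\mathbf u\|_2$.

The linear factor on the left equals one at $z_0$, so its larger coefficient has modulus at least $1/2$. Dividing by this factor, starting from the end with the larger coefficient, shows that the left side has norm at least $\|\mathbf u\|_2/(2M)$. Hence $\mu\ge c\kappa^{-2}M^{-5/2}$. The second statement follows from (2). ∎
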